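# The Exact Departure Threshold of Open Proportional Dynamic Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note determines how fast an open network may shrink before Open Proportional Dynamic Consensus (OPDC) loses stability. Let $\alpha\in(0,1/2)$ and $\varepsilon$ be the gains of the protocol, and let the population keep at least a fraction $\beta^2$ of its size at each step. Franceschelli and Frasca proved open stability for $\beta>1-\alpha$. We keep their other hypotheses, with degree bound $\Delta=\lfloor 1/(2\varepsilon)\rfloor\ge3$, algebraic connectivity at least $\lambda$, and a positive bound on the variation of the average reference. We prove that OPDC is open stable in all such scenarios if and only if $\beta\ge1-\alpha-\varepsilon\lambda$ or $\lambda>\Delta-2\sqrt{\Delta-1}$. In the first case we give a stability radius that does not depend on $\beta$ and is optimal within a factor of ten when $\alpha\le1/4$ and $\lambda\le\Delta$. When both conditions fail, the worst-case error grows as a power of the population size, and we compute the exponent.

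## I. Introduction

In an open multi-agent system, agents arrive and depart while a distributed algorithm is running. Errors are then naturally measured per agent, so departures can increase them: if the agents with small errors leave, the remaining error is shared by a smaller population. The dynamics must dissipate errors fast enough to offset this effect.

Franceschelli and Frasca [1], continuing [2], built a stability theory on this comparison. If the number of agents satisfies $n_{k+1}\ge\beta^2n_k$, their criterion asks that $\beta$ exceed the contraction factor of the closed dynamics. They applied it to OPDC, an open version of the proportional estimator of [3], whose contraction factor is $1-\alpha$. The resulting condition $\beta>1-\alpha$ does not improve with the connectivity of the network. It is also restrictive when $\alpha$ is small, which is the regime of small steady-state bias. Moreover, the stability radius in [1] diverges as $\beta$ approaches $1-\alpha$.

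Deplano et al. [4] have extended the criterion to paracontractive operators, with a departure condition and a radius of the same form. Random arrivals and departures have been analyzed for gossip [5] and for graphs sampled from graphons [6]. Lower bounds on the error of arbitrary averaging algorithms are given in [7], for populations of constant size. To our knowledge, the departure rate that OPDC can actually tolerate has not been determined.

We first lower the sufficient condition to $\beta\ge1-\alpha-\varepsilon\lambda$, where $\varepsilon$ is the coupling gain and $\lambda$ bounds the algebraic connectivity from below. Departures can keep amplifying an error only if it is concentrated on a small share of the agents, and such an error is damped by diffusion as well as by the gain $\alpha$. The radius that we obtain remains finite at the threshold itself.

We then show that this is the limit of possible improvement. Suppose that the degree bound $\Delta$ is at least three, that $\lambda\le\Delta-2\sqrt{\Delta-1}$, and that the average reference is allowed to vary. For every smaller $\beta$ we construct a scenario that meets all the other hypotheses of [1, Theorem 4.1] and has unbounded error. With at most $N$ agents, the worst-case error is $N^{\nu+o(1)}$, where
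$$\nu=\frac12\left(1-\frac{\ln(1-\alpha-\varepsilon\lambda)}{\ln\beta}\right).\tag{1}$$
For larger $\lambda$ the population is necessarily bounded, and no departure condition is needed.

This counterexample uses large bursts of arrivals, which we prove to be unavoidable under the hypotheses of [1]. If the disagreement among the references is bounded only in mean square, the same threshold appears without bursts. All our lower bounds concern OPDC in worst-case scenarios.

The tools have known origins. The truncation in Section III resembles the one used in spectral profile bounds for Markov chains [8]. Expanders with localized eigenvectors were constructed by Alon, Ganguly and Srivastava [9] and by Alon and Wei [10]. From these works we borrow the ideas of gluing a small graph into a nearly Ramanujan one and of tuning an eigenvalue one edge at a time. Proposition 4.2 is close to their results. We prove it in full because we need the same small graph to occur at every large even size.

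*Structure of the paper:* Section II recalls the protocol and the assumptions. Section III proves the sufficient conditions, and Section IV proves the matching lower bounds. Section V evaluates the results on the parameters used in [1], and Section VI concludes.

## II. Open proportional dynamic consensus

At time $k\in\mathbb Z_{\ge0}$ the network is a simple undirected graph $G_k=(V_k,E_k)$ with $n_k=|V_k|\ge1$ agents and Laplacian $L_k$. The remaining, departing and arriving agents form the sets
$$R_k=V_k\cap V_{k+1},\qquad D_k=V_k\setminus V_{k+1},\qquad A_k=V_{k+1}\setminus V_k .$$
States and references are vectors $x_k,u_k\in\mathbb R^{V_k}$. We call the sequence $\{(G_k,u_k)\}$ a *scenario*.

For $y\in\mathbb R^V$, we denote the mean of its entries by $\langle y\rangle$ and set $\operatorname{rms}(y)=\|y\|/\sqrt{|V|}$, where $\|\cdot\|$ is the Euclidean norm. Inequalities between vectors, absolute values $|y|$ and positive parts $y_+$ are entrywise. We write $m_k=\langle u_k\rangle$ and $\hat u_k=u_k-m_k\mathbf 1$.

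Throughout the note,
$$0<\alpha<\tfrac12,\qquad 0<\varepsilon\le\tfrac16,\qquad \Delta=\lfloor 1/(2\varepsilon)\rfloor\ge3,\qquad 0\le\lambda\le\Delta,\qquad 0<\beta\le1 .$$

**Dynamics 1 (OPDC [1]).** Let $P_k=(1-\alpha)I-\varepsilon L_k$. The states evolve as
$$x^v_{k+1}=(P_kx_k+\alpha u_k)^v\quad(v\in R_k),\qquad x^v_{k+1}=u^v_{k+1}\quad(v\in A_k).$$

**Assumption 2.1 (Admissible scenarios).** Given $\Pi,U\ge0$, the following hold for every $k$:

1. all degrees of $G_k$ are at most $\Delta$;
2. $G_k$ has algebraic connectivity at least $\lambda$, that is, $y^TL_ky\ge\lambda\|y\|^2$ whenever $\langle y\rangle=0$;
3. $n_{k+1}\ge\beta^2n_k$;
4. the average reference satisfies
$$|R_k|(m_{k+1}-m_k)^2+|D_k|m_k^2+|A_k|m_{k+1}^2\le n_{k+1}U^2;\tag{2}$$
5. $\|\hat u_k\|_\infty\le\Pi$.

A scenario is *weakly admissible* if it satisfies 1)–4) and $\operatorname{rms}(\hat u_k)\le\Pi$.

The left side of (2) is the squared open distance of [1] between $m_{k+1}\mathbf 1$ and $m_k\mathbf 1$. Thus Assumption 2.1 consists of the hypotheses of [1, Theorem 4.1] other than $\beta>1-\alpha$. Scenarios with connectivity above $\Delta$ are included in the case $\lambda=\Delta$.

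The matrix $P_k$ is symmetric and entrywise nonnegative, its diagonal entries are at least $\frac12-\alpha$, and $P_k\mathbf 1=(1-\alpha)\mathbf 1$. The *point of interest* at time $k$ is $x_k^e=\alpha(I-P_k)^{-1}u_k$. The matrix $\alpha(I-P_k)^{-1}=\alpha\sum_{t\ge0}P_k^t$ is stochastic, and its eigenvalues on $\mathbf 1^\perp$ lie in $(0,\alpha/(\alpha+\varepsilon\lambda)]$. Hence
$$\|x_k^e-m_k\mathbf 1\|_\infty\le\|\hat u_k\|_\infty,\qquad \operatorname{rms}(x_k^e-m_k\mathbf 1)\le\frac{\alpha}{\alpha+\varepsilon\lambda}\operatorname{rms}(\hat u_k).\tag{3}$$

**Definition 2.2 (Open stability [1]).** OPDC is *open stable with radius $R$* in a scenario if, for each $R'>R$, there is $\delta>0$ such that $\operatorname{rms}(x_0-x_0^e)<\delta$ implies $\operatorname{rms}(x_k-x_k^e)<R'$ for all $k$. It is *open stable* if this holds for some finite $R$.

**Definition 2.3 (Worst-case error).** Let $\mathcal E$ be the supremum of $\operatorname{rms}(x_k-x_k^e)$ over all times and all admissible scenarios, with $x_0=x_0^e$. Let $\mathcal E_N$ be the same supremum over admissible scenarios with $n_k\le N$ for all $k$, and $\mathcal E'$ the supremum over weakly admissible scenarios.

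Any radius valid in all admissible scenarios is at least $\mathcal E$. Our results involve the constants
$$\gamma=1-\alpha-\varepsilon\lambda,\qquad \lambda_*=\Delta-2\sqrt{\Delta-1},\qquad K=\sqrt{\frac{\varepsilon\lambda}{2\gamma^3}} .$$
Since $\varepsilon\lambda\le\frac12$, we have $0<\frac12-\alpha\le\gamma<1$.

## III. Stability up to the threshold

We split the error into a uniformly bounded part, which departures cannot amplify, and a remainder. We first show that the remainder can be made to contract by the factor $\gamma$. We then follow both parts through arrivals and departures.

### A. Contraction after truncation

Subtracting the mean would not suffice for all $\alpha<\frac12$, because $P_k$ may have eigenvalues below $-\gamma$. We use the nonnegativity of $P_k$ instead.

**Proposition 3.1 (Truncated contraction).** Let $P=(1-\alpha)I-\varepsilon L$ for a graph that satisfies items 1) and 2) of Assumption 2.1. If $z\ge0$ and $\operatorname{rms}(z)\le\zeta$, then $y=(z-K\zeta\mathbf 1)_+$ satisfies $\operatorname{rms}(Py)\le\gamma\zeta$.

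*Proof.* We may assume $\zeta>0$. Let $n$ be the number of vertices, let $p=Py\ge0$, and define $s_v=(p_v^2+\gamma^2y_v^2)^{1/2}$. By the Cauchy–Schwarz inequality, $s_vs_w\ge\gamma(p_vy_w+y_vp_w)$. Since $P$ is symmetric and nonnegative,
$$s^TPs\ge2\gamma\,p^TPy=2\gamma\|p\|^2 .$$
The connectivity bound reads $s^TLs\ge\lambda(\|s\|^2-n\langle s\rangle^2)$. Also, $0\le\langle s\rangle\le\langle p\rangle+\gamma\langle y\rangle\le2\langle y\rangle$. Therefore
$$s^TPs\le\gamma\|s\|^2+\varepsilon\lambda n\langle s\rangle^2\le\gamma\|p\|^2+\gamma^3\|y\|^2+4\varepsilon\lambda n\langle y\rangle^2 .$$
Comparing the two estimates gives
$$\operatorname{rms}(p)^2\le\gamma^2\big(\operatorname{rms}(y)^2+8K^2\langle y\rangle^2\big).\tag{4}$$

Wherever $y_v>0$, we have $z_v=y_v+K\zeta$. Hence, for every $v$,
$$4K\zeta y_v\le z_v^2,\qquad y_v^2+2K\zeta y_v\le z_v^2 .$$
Averaging the first inequality gives $4K\langle y\rangle\le\zeta$, so $8K^2\langle y\rangle^2\le2K\zeta\langle y\rangle$. Averaging the second then shows that the parenthesis in (4) is at most $\zeta^2$. ∎

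### B. A comparison principle for open sequences

Let $J_k:\mathbb R^{V_k}\to\mathbb R^{V_{k+1}}$ keep the entries in $R_k$ and put zeros in $A_k$. With $r_k=\sqrt{n_{k+1}/n_k}$, we have $\operatorname{rms}(J_ky)\le\operatorname{rms}(y)/r_k$ and $J_k\mathbf 1\le\mathbf 1$.

**Proposition 3.2 (Comparison).** Let the graphs satisfy items 1) and 2) of Assumption 2.1. Suppose that nonnegative vectors $w_k\in\mathbb R^{V_k}$ obey
$$w_{k+1}\le J_kP_kw_k+a_k\mathbf 1+b_k,$$
with scalars $a_k\ge0$ and vectors $b_k\ge0$. Suppose also that $w_0\le c_0\mathbf 1+z_0$, where $c_0\ge0$, $z_0\ge0$ and $\operatorname{rms}(z_0)\le\zeta_0$. Then $\operatorname{rms}(w_k)\le c_k+\zeta_k$, where
$$\zeta_{k+1}=\frac{\gamma}{r_k}\zeta_k+\operatorname{rms}(b_k),\qquad c_{k+1}=(1-\alpha)(c_k+K\zeta_k)+a_k .\tag{5}$$

*Proof.* We show by induction that $w_k\le c_k\mathbf 1+z_k$ for some $z_k\ge0$ with $\operatorname{rms}(z_k)\le\zeta_k$. Given $z_k$, put $y_k=(z_k-K\zeta_k\mathbf 1)_+$. Then $w_k\le(c_k+K\zeta_k)\mathbf 1+y_k$. Since $J_kP_k$ is nonnegative, it follows that
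$$w_{k+1}\le c_{k+1}\mathbf 1+z_{k+1},\qquad z_{k+1}=J_kP_ky_k+b_k .$$
Proposition 3.1 gives $\operatorname{rms}(z_{k+1})\le\zeta_{k+1}$. ∎

### C. Stability radii

Let $e_k=x_k-m_k\mathbf 1$ and $\varphi_k=|m_{k+1}-m_k|$. Dynamics 1 becomes
$$e^v_{k+1}=(P_ke_k+\alpha\hat u_k)^v+m_k-m_{k+1}\quad(v\in R_k),\qquad e^v_{k+1}=\hat u^v_{k+1}\quad(v\in A_k).\tag{6}$$

**Theorem 3.3 (Stability in admissible scenarios).** Consider an admissible scenario.

(i) If $\beta\ge\gamma$, then OPDC is open stable with radius
$$R=\Big(1+\frac{\alpha}{\alpha+\varepsilon\lambda}\Big)\Pi+\Big(1+\frac{\sqrt2+K}{\alpha}\Big)U.\tag{7}$$

(ii) If $n_{k+1}\le g\,n_k$ for some $g\ge1$ and all $k$, then OPDC is open stable with radius $2\Pi+\sqrt{2g}\,U/\alpha$, whatever the value of $\beta$.

*Proof.* Let $\operatorname{rms}(x_0-x_0^e)<\delta$. We proceed in four steps.

**Step 1: Removing the disagreement.** Put $w_k=(|e_k|-\Pi\mathbf 1)_+$. Then $P_k|e_k|+\alpha|\hat u_k|\le P_kw_k+\Pi\mathbf 1$, and $w_{k+1}$ vanishes on $A_k$. Thus (6) gives
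$$w_{k+1}\le J_kP_kw_k+\varphi_kJ_k\mathbf 1 .$$
By (3), $w_0\le|x_0-x_0^e|$.

**Step 2: Two bounds on the forcing.** We claim that
$$\operatorname{rms}(\varphi_kJ_k\mathbf 1)\le U,\qquad \varphi_k\le\sqrt2\,U\max\{1,r_k\}.\tag{8}$$
The first bound is immediate from (2). For the second, note that $m_k^2+m_{k+1}^2\ge\varphi_k^2/2$ and $|R_k|+\min\{|A_k|,|D_k|\}=\min\{n_k,n_{k+1}\}$. Hence the left side of (2) is at least $\min\{n_k,n_{k+1}\}\varphi_k^2/2$, which proves the claim.

**Step 3: Proof of (i).** Apply Proposition 3.2 with $c_0=0$, $\zeta_0=\delta$ and
$$a_k=\sqrt2\,U,\qquad b_k=(\varphi_k-\sqrt2\,U)_+\,J_k\mathbf 1 .$$
If $r_k\le1$, then $b_k=0$ by (8), and $\gamma/r_k\le\gamma/\beta\le1$. So $\zeta_{k+1}\le\zeta_k$. If $r_k>1$, then (8) gives $\sqrt2\,U\ge\varphi_k/r_k$, and hence $\operatorname{rms}(b_k)\le(1-1/r_k)U$. In this case
$$\zeta_{k+1}\le\frac1{r_k}\zeta_k+\Big(1-\frac1{r_k}\Big)U .$$
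By induction, $\zeta_k\le U+\delta$ for all $k$, and (5) gives $c_k\le\big(\sqrt2\,U+K(U+\delta)\big)/\alpha$. Now $\operatorname{rms}(e_k)\le\Pi+c_k+\zeta_k$. Together with (3), this yields
$$\operatorname{rms}(x_k-x_k^e)\le R+(1+K/\alpha)\delta .$$

**Step 4: Proof of (ii).** Take instead $c_0=\sqrt{n_0}\,\delta$, $\zeta_0=0$, $a_k=\sqrt{2g}\,U$ and $b_k=0$. Then $\zeta_k=0$ and $c_k\le\sqrt{n_0}\,\delta+\sqrt{2g}\,U/\alpha$ for all $k$. We conclude by (3), as in Step 3. ∎

The next result covers weakly admissible scenarios and populations of bounded size.

**Theorem 3.4 (Stability in weakly admissible scenarios).** Consider a weakly admissible scenario with $n_k\le N$ for all $k$, where $N=\infty$ is allowed. Let
$$S_N=\sum_{t\ge0}\gamma^t\min\{\beta^{-t},\sqrt N\},\qquad M=\Big(1+\frac\alpha\beta\Big)\Pi+U .$$
If $S_N<\infty$, then OPDC is open stable with radius $\Pi+(1+K/\alpha)MS_N$. In particular, this holds whenever $N<\infty$, and whenever $\beta>\gamma$, in which case $S_\infty=\beta/(\beta-\gamma)$.

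*Proof.* Let $\operatorname{rms}(x_0-x_0^e)<\delta$ and $w_k=|e_k|$. Define $b_k^v=\alpha|\hat u_k^v|+\varphi_k$ on $R_k$ and $b_k^v=|\hat u^v_{k+1}|$ on $A_k$. Then $\operatorname{rms}(b_k)\le M$. By (3) and (6), Proposition 3.2 applies with $a_k=c_0=0$ and $\zeta_0=\Pi+\delta\le M+\delta$. Solving (5) gives
$$\zeta_k\le(M+\delta)\sum_{t=0}^k\gamma^t\sqrt{\frac{n_{k-t}}{n_k}}\le(M+\delta)S_N,\qquad c_k\le\frac K\alpha(M+\delta)S_N .$$
Finally, $\operatorname{rms}(x_k-x_k^e)\le\Pi+c_k+\zeta_k$ by (3). ∎

## IV. Optimality of the threshold and of the radius

For the lower bounds we need graphs of many sizes that respect the degree and connectivity bounds, and in which one fixed group of agents retains nearly a fraction $\gamma$ of its error at each step. We construct these graphs first, and then let the network shrink around the group.

### A. Well-connected graphs with a slow pocket

**Definition 4.1 (Pocket).** Let $0<\eta<1$. An *$\eta$-pocket* is a finite connected graph $\Omega$ with two properties:

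1. its largest adjacency eigenvalue is at least $\Delta-\lambda-\eta$;
2. for every sufficiently large even $n$, it is an induced subgraph of a $\Delta$-regular graph $G^{(n)}$ with $n$ vertices and algebraic connectivity at least $\lambda$.

We use the following known facts. The first two concern a uniformly random simple $\Delta$-regular graph on $n$ vertices, with $\Delta\ge3$ fixed and $n\to\infty$ through even values.

- **(F1)** For every $\sigma>0$, its algebraic connectivity is at least $\lambda_*-\sigma$ with probability tending to one [11], [12]. Its numbers of cycles of fixed lengths converge jointly to independent Poisson variables [13]. Consequently, for every $\sigma>0$, every $\ell$ and all large even $n$, some $\Delta$-regular graph on $n$ vertices has girth above $\ell$ and connectivity at least $\lambda_*-\sigma$.
- **(F2)** Its algebraic connectivity is at least $\lambda_*$ with probability bounded away from zero [14].
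- **(F3)** The largest adjacency eigenvalue of a ball in the $\Delta$-regular tree tends to $2\sqrt{\Delta-1}$ as the radius grows [15].

Facts (F2) and (F3) are needed only when $\lambda=\lambda_*$.

**Proposition 4.2 (Existence of pockets).** If $\lambda\le\lambda_*$, then an $\eta$-pocket exists for every $\eta\in(0,1)$.

*Proof.* If $\lambda=\lambda_*$, let $\Omega$ be a ball of the regular tree, large enough to satisfy property 1) by (F3). By the cycle counts in (F1), a random $\Delta$-regular graph contains an induced copy of this ball with probability tending to one. Property 2) then follows from (F2).

Now let $\lambda<\lambda_*$. We may decrease $\eta$ so that $\lambda+\eta<\lambda_*$.

**Step 1: Two inequalities.** For a finitely supported function $h$ on a possibly infinite $\Delta$-regular graph $\Gamma$, set
$$Q_\Gamma(h)=\sum_{vw}(h_v-h_w)^2=\Delta\|h\|^2-2\sum_{vw}h_vh_w ,$$
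where each edge is counted once. By the second expression, $Q_\Gamma(h)$ depends only on $h$ and on the subgraph induced by its support.

Suppose that this subgraph is a forest. Root each of its trees at a vertex of degree at most one, so that no vertex has more than $\Delta-1$ children. For a parent $v$ and a child $w$, we have $2h_vh_w\le h_v^2/\sqrt{\Delta-1}+\sqrt{\Delta-1}\,h_w^2$. Summing over the edges gives
$$Q_\Gamma(h)\ge\lambda_*\|h\|^2 .\tag{9}$$

The second inequality is a discrete form of the IMS localization formula [16]. Given a vertex set $Z$ and an integer $r\ge1$, let
$$\theta_v=\frac\pi2\min\Big\{1,\frac{\operatorname{dist}(v,Z)}r\Big\},\qquad h'_v=h_v\cos\theta_v,\qquad h''_v=h_v\sin\theta_v .$$
Then $h'$ is supported within distance $r-1$ of $Z$, the function $h''$ vanishes on $Z$, and $\|h'\|^2+\|h''\|^2=\|h\|^2$. On every edge, $0\le1-\cos(\theta_v-\theta_w)\le\pi^2/(8r^2)$. Hence
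$$Q_\Gamma(h')+Q_\Gamma(h'')-Q_\Gamma(h)=2\sum_{vw}h_vh_w\big(1-\cos(\theta_v-\theta_w)\big)\le\frac{2\Delta}{r^2}\|h\|^2 .\tag{10}$$

**Step 2: Tuning the bottom of the spectrum.** Choose $r$ with $2\Delta/r^2<\eta$. Let $H$ be a finite $\Delta$-regular graph of even order and girth above $2r$, with edges $v_1w_1,\dots,v_qw_q$. To *cut* an edge, delete it and join each of its endpoints to the root of a separate new infinite tree in which every vertex has $\Delta-1$ children.

Let $H_i$ be obtained by cutting the first $i$ edges. It is $\Delta$-regular and has girth above $2r$. Let $\mu_i$ be the infimum of $Q_{H_i}(h)/\|h\|^2$ over finitely supported $h\ne0$. Constant functions give $\mu_0=0$, while $\mu_q\ge\lambda_*$ by (9), since $H_q$ is a forest.

Apply (10) in $H_{i-1}$ with $Z=\{v_i,w_i\}$. By the girth bound, the vertices within distance $r-1$ of $Z$ induce a tree, so (9) applies to $h'$. The function $h''$ vanishes at $v_i$ and $w_i$, so its extension by zero to $H_i$ has the same value of $Q$. We obtain
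$$\mu_{i-1}\ge\min\{\lambda_*,\mu_i\}-2\Delta/r^2 .$$
Let $j\ge1$ be the first index with $\mu_j>\lambda$. The last inequality gives $\min\{\lambda_*,\mu_j\}<\lambda+\eta$. Since $\lambda+\eta<\lambda_*$, we conclude that
$$\lambda<\mu_j<\lambda+\eta .$$

**Step 3: The pocket.** Pick a finitely supported $h^0$ with $Q_{H_j}(h^0)<(\lambda+\eta)\|h^0\|^2$. Choose an integer $\ell$ so large that $2\Delta/\ell^2<\mu_j-\lambda$ and that $h^0$ is supported within distance $\ell$ of $V(H)$. Let $\Omega'$ be the subgraph of $H_j$ induced by the vertices within that distance. It consists of $H$ without its first $j$ edges, together with $2j$ attached trees of depth $\ell-1$.

The Rayleigh quotient of $h^0$ shows that $\Omega'$ has an adjacency eigenvalue above $\Delta-\lambda-\eta$. Let $\Omega$ be a connected component of $\Omega'$ with this property.

**Step 4: Embedding at every size.** For large even $n$, (F1) provides a $\Delta$-regular graph $F$ on $n-|V(H)|$ vertices, with girth above $2\ell$ and connectivity at least $\lambda+\eta$. Since degrees are bounded, for large $n$ we can greedily select edges $v_i'w_i'$ of $F$, $1\le i\le j$, at pairwise distance at least $2\ell$.

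In the disjoint union of $H$ and $F$, replace the edges $v_iw_i$ and $v_i'w_i'$ by $v_iv_i'$ and $w_iw_i'$, for each $i\le j$. Call the resulting $\Delta$-regular graph $G^{(n)}$. Let $Z$ consist of $V(H)$ and all the vertices $v_i',w_i'$. By the girth and distance conditions, the vertices within distance $\ell-1$ of $Z$ induce a copy of $\Omega'$.

Apply (10) in $G^{(n)}$ with this $Z$ and with $\ell$ in place of $r$. The function $h'$ is supported on $\Omega'$, so $Q_{G^{(n)}}(h')\ge\mu_j\|h'\|^2$. The function $h''$ vanishes on $Z$, so $Q_{G^{(n)}}(h'')=Q_F(h'')$. The latter is at least $\mu_j\|h''\|^2$ whenever $\sum_vh''_v=0$, which is a single linear condition on $h$. Thus
$$Q_{G^{(n)}}(h)\ge(\mu_j-2\Delta/\ell^2)\|h\|^2\ge\lambda\|h\|^2$$
on a subspace of codimension at most one. By the Courant–Fischer theorem, $G^{(n)}$ has algebraic connectivity at least $\lambda$. ∎

### B. Instability below the threshold

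Let $\beta<1$ and $\lambda\le\lambda_*$. Fix an $\eta$-pocket $\Omega$ with $\rho=\gamma-\varepsilon\eta>0$. Let $f\ge0$ be the unit Perron vector of its adjacency matrix, extended by zero outside $\Omega$. The update matrix $P$ of any $G^{(n)}$ equals $(1-\alpha-\varepsilon\Delta)I$ plus $\varepsilon$ times the adjacency matrix. Hence
$$Pf\ge\rho f .\tag{11}$$

Fix an even $N_0\ge2/(1-\beta^2)$ such that $G^{(n)}$ exists for all even $n\ge N_0$, and put $N_1=2N_0/\beta^2$. Given an even $N\ge N_0$, let $T$ be the largest integer with $\beta^{2T}N\ge N_0$. Let $s_0=N$, and let $s_{t+1}$ be the least even integer not below $\beta^2s_t$. This sequence is nonincreasing, and
$$\beta^{2t}N\le s_t\le\beta^{2t}N+\frac2{1-\beta^2}\le2\beta^{2t}N\qquad(0\le t\le T).\tag{12}$$
In particular, $N_0\le s_T\le N_1$.

A *decline from $N$* is the sequence of graphs $G^{(s_0)},\dots,G^{(s_T)}$, in which nobody arrives, only agents outside $\Omega$ depart, and the agents of $\Omega$ keep their places. It satisfies items 1)–3) of Assumption 2.1.

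In Theorems 4.3 and 4.4, all references are nonnegative and $x_0=x_0^e=u_0=0$, so all states are nonnegative. By (11), if $x\ge hf$ and $u\ge gf$ at one step of a decline, for scalars $h,g\ge0$, then $x\ge(\rho h+\alpha g)f$ at the next step. In particular, a decline with zero references that starts from $x\ge hf$ ends with $x^e=0$ and, by (12),
$$\operatorname{rms}(x-x^e)\ge\frac{h\rho^T}{\sqrt{s_T}}\ge\frac{h}{\sqrt{2N}}\Big(\frac\rho\beta\Big)^T .\tag{13}$$

**Theorem 4.3 (Instability and growth exponent).** Let $\lambda\le\lambda_*$, $U>0$ and $\beta<\gamma$.

(i) There is an admissible scenario in which OPDC is not open stable. In this scenario all agents have the same reference at every time.

(ii) $\lim_{N\to\infty}\ln\mathcal E_N/\ln N=\nu$, with $\nu$ given by (1).

*Proof.* Choose $\eta$ so small that $\rho>\beta$.

**Step 1: One episode.** Start from a graph $G^{(n)}$ with $N_0\le n\le N_1$, zero references and nonnegative states. Fix an even $N\ge N_1$ and let $h=U\sqrt{N/N_1}$. The episode has three phases.

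- *Charge.* Keep the graph fixed. Raise the common reference to $h$ by increments of at most $U$, and hold it there until all states are at least $h/2$. This takes finite time, since the state converges to $h\mathbf 1$.
- *Burst.* In one step, add $N-n$ agents, pass to $G^{(N)}$ with the same agents in $\Omega$, and set all references to zero. The left side of (2) is $nh^2\le NU^2$. The old agents still have states at least $(1-\alpha)h/2+\alpha h\ge h/2$, so $x\ge(h/2)f$.
- *Decline.* Run a decline from $N$ with zero references.

Every step satisfies Assumption 2.1, with $\hat u_k=0$. By (13), the episode ends with
$$\operatorname{rms}(x-x^e)\ge\frac{U}{\sqrt{8N_1}}\Big(\frac\rho\beta\Big)^T,\qquad T=\Big\lfloor\frac{\ln(N/N_0)}{2\ln(1/\beta)}\Big\rfloor .\tag{14}$$

**Step 2: Proof of (i).** Each episode ends in a configuration from which another can start. Concatenate episodes with $N\to\infty$. By (14) the error is unbounded, although $x_0=x_0^e$.

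**Step 3: Proof of (ii).** An episode never has more than $N$ agents, and $\mathcal E_N$ is nondecreasing in $N$. Thus (14) gives
$$\liminf_{N\to\infty}\frac{\ln\mathcal E_N}{\ln N}\ge\frac12\Big(1-\frac{\ln\rho}{\ln\beta}\Big),$$
and the right side tends to $\nu$ as $\eta\to0$.

For the upper bound, let $\tau=\ln N/(2\ln(1/\beta))$. The terms of $S_N$ equal $(\gamma/\beta)^t$ for $t\le\tau$ and $\gamma^t\sqrt N$ for $t>\tau$. Summing both geometric series gives $S_N=O((\gamma/\beta)^\tau)=O(N^\nu)$. Theorem 3.4 then yields $\mathcal E_N=O(N^\nu)$. ∎

The construction rewires agents outside $\Omega$, as the model of [1] permits. Rewiring can be avoided by replacing all those agents with newcomers whenever the graph changes. The left side of (2) and the bound (13) are unaffected, and no link between two remaining agents is then ever created or removed.

### C. References bounded in mean square

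By Theorem 3.3(ii), every unstable admissible scenario has unbounded ratios $n_{k+1}/n_k$. In weakly admissible scenarios, a single agent with a large reference can take the place of the burst.

**Theorem 4.4 (Lower bounds for weakly admissible scenarios).** Let $\lambda\le\lambda_*$ and $\Pi,U>0$.

(i) If $\beta<\gamma$, there is a weakly admissible scenario in which OPDC is not open stable, each agent's reference is constant during its stay, at most two agents arrive per step, and $m_k\to0$.

(ii) If $\beta=\gamma$, there is a weakly admissible scenario in which OPDC is not open stable.

(iii) If $\gamma<\beta<1$, then $\mathcal E'\ge\alpha\Pi/\big(\sqrt2(\beta-\gamma)\big)$. Consequently, $\mathcal E'=\Theta\big(1/(\beta-\gamma)\big)$ as $\beta\downarrow\gamma$ with the other parameters fixed.

*Proof.* **Step 1: Constant references.** Let $\beta<\gamma$ and choose $\eta$ with $\rho>\beta$. Fix an even $N\ge\max\{N_1,\Pi^2/U^2\}$. Starting from $G^{(n)}$ with $N_0\le n\le N_1$, grow the network to $G^{(N)}$ by two agents per step, all with zero references.

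Next, replace the agent at some vertex $v$ of $\Omega$ by a newcomer with reference $\Pi\sqrt N$. One step later, replace it by a newcomer with reference zero. In both steps the left side of (2) equals $\Pi^2\le NU^2$, and $\operatorname{rms}(\hat u)\le\operatorname{rms}(u)\le\Pi$.

The pocket has a positive adjacency eigenvalue, so $v$ has a neighbor in $\Omega$. The state of this neighbor is now at least $\varepsilon\Pi\sqrt N$. Keep the network fixed for $|\Omega|$ more steps. The entries of $P$ on the diagonal and on the edges are at least $p=\min\{\varepsilon,\frac12-\alpha\}$, and $\Omega$ is connected. Hence
$$x\ge p^{|\Omega|}\varepsilon\Pi\sqrt N\,f .$$
By (13), a decline with zero references ends with error at least $p^{|\Omega|}\varepsilon\Pi(\rho/\beta)^T/\sqrt2$. Concatenating such episodes with $N\to\infty$ proves (i).

**Step 2: Sustained forcing.** Let $\gamma\le\beta<1$, and enlarge $N_0$ so that $N_0U^2\ge4\Pi^2|\Omega|$. Start from $G^{(N)}$ with zero references. At the next time, begin a decline from $N$, with reference vector $\Pi\sqrt{s_t}\,f$ at step $t<T$ and zero at step $T$.

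Throughout this episode, $\operatorname{rms}(\hat u_k)\le\Pi$ and $n_km_k^2\le\Pi^2|\Omega|$. The left side of (2) is at most $2n_km_k^2+2n_{k+1}m_{k+1}^2\le N_0U^2$, so the episode is weakly admissible. By (11) and (12), it ends with
$$\operatorname{rms}(x-x^e)\ge\alpha\Pi\sum_{t=0}^{T-1}\rho^{T-1-t}\sqrt{\frac{s_t}{s_T}}\ge\frac{\alpha\Pi}{\sqrt2\,\beta}\sum_{i=0}^{T-1}\Big(\frac\rho\beta\Big)^i .$$
As $N\to\infty$, the right side tends to
$$\frac{\alpha\Pi}{\sqrt2\,(\beta-\gamma+\varepsilon\eta)} .$$

Letting $\eta\to0$ gives the lower bound in (iii), and Theorem 3.4 gives the matching order. If $\beta=\gamma$, the displayed limit is unbounded as $\eta\to0$. We then concatenate episodes with $\eta\to0$ and $N$ sufficiently large. Consecutive episodes are joined by a step with zero references in which the population grows. This proves (ii). ∎

### D. Necessary and sufficient conditions

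It remains to treat $\lambda>\lambda_*$. We use the Alon–Boppana bound in the form proved by Nilli [17]: if a graph of maximum degree $d\ge2$ has two edges at distance at least $2t+2$, then its algebraic connectivity is at most
$$d-2\sqrt{d-1}+\frac{2\sqrt{d-1}-1}{t+1}.$$

**Theorem 4.5 (Exact departure threshold).** Let $U>0$. OPDC is open stable in every admissible scenario if and only if
$$\beta\ge1-\alpha-\varepsilon\lambda\qquad\text{or}\qquad\lambda>\Delta-2\sqrt{\Delta-1}.$$
If also $\Pi>0$, the same statement holds for weakly admissible scenarios, with the first inequality made strict.

*Proof.* Suppose that $\lambda>\lambda_*$. All graphs $G_k$ are then connected. Since $d-2\sqrt{d-1}$ increases for $d\ge2$, Nilli's bound limits their diameter in terms of $\Delta$ and $\lambda$. Their size is therefore bounded, and Theorem 3.4 gives open stability for every $\beta$.

Suppose now that $\lambda\le\lambda_*$. The claim for admissible scenarios follows from Theorems 3.3(i) and 4.3(i). The claim for weakly admissible scenarios follows from Theorem 3.4 and Theorem 4.4(i)–(ii). ∎

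**Proposition 4.6 (Optimality of the radius).** For all parameter values, $\mathcal E\ge\max\{\frac35\Pi,\,U/\alpha\}$. If $\beta\ge\gamma$ and $\alpha\le\frac14$, the radius (7) satisfies
$$\mathcal E\le R\le2\Pi+6U/\alpha\le10\,\mathcal E .$$

*Proof.* We use the complete bipartite graph with $\Delta$ vertices on each side. It has degree $\Delta$ and algebraic connectivity $\Delta\ge\lambda$.

First keep the agents fixed and let $u_k=kU\mathbf 1$. Then $x_k^e=u_k$, and (6) gives $x_k-x_k^e\to-(U/\alpha)\mathbf 1$.

Next let $u_0=0$, and at time $1$ replace all agents by newcomers with references $\Pi$ on one side and $-\Pi$ on the other. Then $L_1u_1=2\Delta u_1$ and $x_1=u_1$, so
$$\operatorname{rms}(x_1-x_1^e)=\frac{2\varepsilon\Delta}{\alpha+2\varepsilon\Delta}\,\Pi\ge\frac35\Pi,$$
because $2\varepsilon\Delta>\Delta/(\Delta+1)\ge\frac34$.

Finally, $\alpha\le\frac14$ implies $\gamma\ge\frac14$ and $K\le4$. Hence $R\le2\Pi+6U/\alpha\le(\frac{10}3+6)\mathcal E$. ∎

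## V. Numerical examples

The values in this section are computed from the formulas above. We use the gains of the example in [1], namely $\alpha=0.1$ and $\varepsilon=0.01$, for which $\Delta=50$ and $\lambda_*=36$.

The run reported in [1] has $\lambda=0.9037$, $\beta=0.9975$, $\Pi=0.5139$ and $U=0.0001785$, and the radius given there is $17.375$. With the same data, (7) gives $R\approx0.988$.

For these gains, the condition $\beta>1-\alpha$ allows a net loss of less than 19% of the population per step, at any connectivity. The table shows the exact limit $1-\gamma^2$ from Theorem 4.5. It also shows the growth exponent (1) when a loss of 75% per step is allowed, that is, when $\beta=\frac12$.

| $\lambda$ | Threshold on $\beta$ | Largest tolerable loss per step | $\nu$ at $\beta=\frac12$ |
|---|---|---|---|
| 0 | 0.900 | 19.0% | 0.424 |
| 0.9037 | 0.891 | 20.6% | 0.417 |
| 10 | 0.800 | 36.0% | 0.339 |
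| 36 | 0.540 | 70.8% | 0.056 |
| above 36 | none | any | error bounded |

## VI. Conclusions

We have determined how far the departure condition in the stability theorem for OPDC can be relaxed, for degree bounds $\Delta\ge3$ and $U>0$. When the connectivity bound allows arbitrarily large networks, the exact condition is $\beta\ge1-\alpha-\varepsilon\lambda$. The transition is discontinuous: for $\alpha\le1/4$, the best radius is of order $\Pi+U/\alpha$ at and above the threshold, and it is infinite below. If the disagreement is bounded only in mean square, by some $\Pi>0$, the threshold is the same, but the radius diverges as it is approached.

Our counterexamples either rewire links or replace agents while the population shrinks. We do not know the threshold for networks that shrink only by vertex deletion, where the degree and connectivity bounds interact more tightly. The thresholds for the other norms suggested in [1] also remain open.
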